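# TERNARY SEMIMODULAR POLYHEDRA OUTSIDE SCHRIJVER'S CROSS-FREE FRAMEWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fujishige asked whether the total dual integrality of his systems with a submodular function on $\{0,\pm1\}$-vectors follows from Schrijver's framework of cross-free families. We give such a system, with five inequalities in four variables, whose polyhedron is not a coordinate projection of any polyhedron of the framework. A second example is not even affinely isomorphic to such a projection. In dimension $n$, writing one of Fujishige's polytopes as an intersection of such projections can require $(3/2)^{\lfloor (n-1)/4\rfloor}$ of them, while $2^n$ always suffice.

## 1. INTRODUCTION

Fujishige [3] introduced ternary semimodular polyhedra, proved that their defining systems are totally dual integral, and showed that their projections include the Edmonds–Giles polyhedra [1]. He left open whether his theorem follows from the general framework of Schrijver [9], [10]. Such models are customarily compared by exhibiting the polyhedra of one as coordinate projections of polyhedra of the other. In this sense we answer the question negatively, for any number of auxiliary variables (Theorem 4.1), and even if an invertible affine change of variables is allowed (Theorem 4.2). We then show that the gap is exponential: in the worst case $2^{\Theta(n)}$ projections of Schrijver's polyhedra must be intersected to obtain one ternary semimodular polytope in $R^n$ (Theorem 5.1).

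All the examples belong to Tomizawa's smaller class of hybrid independence polyhedra. They rest on a parity property of normal cones (Theorem 3.1), which we prove for a relaxation of Schrijver's framework. For this relaxation, four is the least number of variables in a counterexample (Theorem 4.3). Earlier work is discussed in Section 6.

## 2. DEFINITIONS

Let $E$ be a finite set. A member of $\{0,\pm1\}^E$ is called a *ternary vector*. We write $\chi_e$ for the $e$-th unit vector and $1_T$ for the indicator function of a set $T$. The operations $\vee$ (maximum), $\wedge$ (minimum), $\lceil\cdot\rceil$ and $\lfloor\cdot\rfloor$ act componentwise.

For a point $x$ of a polyhedron $P$, the *normal cone* $N_P(x)$ consists of the vectors $c$ such that $x$ maximizes $\langle c,\cdot\rangle$ over $P$. In any linear description of $P$, it is generated by the rows that are tight at $x$.

Let $\mathcal D\subseteq\{0,\pm1\}^E$ be closed under $\vee$ and $\wedge$, and let $f:\mathcal D\to R$ be submodular:

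$$f(z)+f(z')\ge f(z\vee z')+f(z\wedge z')\qquad(z,z'\in\mathcal D).\tag{2.1}$$

Put

$$\hat P(f)=\{x\in R^E\mid \langle z,x\rangle\le f(z)\ \ (z\in\mathcal D)\}.\tag{2.2}$$

In vector notation, the additional condition of [3] reads as follows.

(§) Let $z,z'\in\mathcal D$ satisfy $z\ge z'$, with $z(e)-z'(e)=2$ for some $e$. Unless $z\ge0\ge z'$, the two rounded midpoints of $z$ and $z'$ belong to $\mathcal D$ and

$$f(z)+f(z')\ge f\left(\left\lceil \tfrac{z+z'}2\right\rceil\right)+f\left(\left\lfloor \tfrac{z+z'}2\right\rfloor\right).\tag{2.3}$$

Under (§) the system in (2.2) is totally dual integral [3, Theorem 4.2], and $\hat P(f)$ is called a *ternary semimodular polyhedron*. If (§) holds without the exception $z\ge0\ge z'$, then $\hat P(f)$ is a *hybrid independence polyhedron* [11], [3].

Inequality (2.3) is the discrete midpoint convexity of [2], [4]. We shall use the following standard source of such functions.

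**Lemma 2.1:** A sum of functions of the forms $\theta(z(e))$ and $\theta(z(e)-z(e'))$, with each $\theta:R\to R$ convex, satisfies (2.1) and (2.3) for all integer vectors $z,z'$.

(Proof) Let $\delta,\delta'$ be the arguments of one term at $z,z'$. On the right-hand side of either inequality they are replaced by two integers that have sum $\delta+\delta'$ and lie between $\delta$ and $\delta'$. By convexity, the contribution of the term does not increase. Q.E.D.

We next describe Schrijver's framework. Two subsets $T,U$ of a nonempty finite set $V$ *cross* if $T\cap U$, $T-U$, $U-T$ and $V-(T\cup U)$ are all nonempty. A family is *cross-free* if no two of its members cross.

Let $J$ be a finite set, $\mathcal F\subseteq2^V$, $h:\mathcal F\to\{0,\pm1\}^J$ and $g:\mathcal F\to R$. Let $B=\{x\in R^J\mid l\le x\le u\}$ be a nonempty box, whose bounds may be infinite. We call

$$x\in B,\qquad \langle h(T),x\rangle\le g(T)\quad(T\in\mathcal F)\tag{2.4}$$

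an *S-system* if the following two conditions hold.

(S1) For each $j\in J$ and all pairwise noncrossing $T_1,T_2,T_3\in\mathcal F$, not necessarily distinct, there are $s,t\in V$, possibly equal, such that $h(T_i)(j)=1_{T_i}(t)-1_{T_i}(s)$ for $i=1,2,3$.

(S2) There is a function $\omega:\mathcal F\to R$ such that, for any crossing $T,U\in\mathcal F$, some $T',U'\in\mathcal F$ satisfy $\omega(T')+\omega(U')<\omega(T)+\omega(U)$ and

$$g(T)+g(U)-g(T')-g(U')\ge\langle h(T)+h(U)-h(T')-h(U'),\,x\rangle\qquad(x\in B).\tag{2.5}$$

Schrijver [10] proves total dual integrality of (2.4) under (S1) and the requirement that, for any crossing $T,U$, (2.5) holds for some $T',U'\in\mathcal F$ with $T'\subsetneq T$. His requirement implies (S2): take $\omega(T)=-3^{-|T|}$ and name the crossing sets so that $|T|\le|U|$. Thus every system of his framework is an S-system.

In particular, this applies to the *Edmonds–Giles polyhedra*. There, $J$ is a set of arcs $(s_j,t_j)$ on $V$, we have $h(T)(j)=1_T(t_j)-1_T(s_j)$, and (2.5) holds with $T'=T\cap U$ and $U'=T\cup U$.

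Let $\mathcal S$ be the class of all coordinate projections of solution sets of S-systems. No bound is imposed on $|V|$ or $|J|$. The class is closed under coordinate projection and under permuting and negating coordinates. It is also closed under taking a nonempty section in which some coordinates are fixed at $0$, because shrinking $B$ preserves (S2).

## 3. A PARITY PROPERTY OF NORMAL CONES

For a polyhedron $P\subseteq R^E$ and an element $o\in E$, define a graph $G(P,o)$ as follows. Its vertices are the pairs $(z,a)$, where $z$ is a ternary vector, $a\in E$, $z(o)=1$ and $z(a)=0$. Vertices $(z,a)$ and $(z',b)$ are adjacent if

$$z'(a)\ne0,\qquad z(b)\ne0,\qquad \operatorname{cone}\{z,z'\}=N_P(x)\ \text{ for some }x\in P.\tag{3.1}$$

**Theorem 3.1:** If $P\in\mathcal S$, then $G(P,o)$ is bipartite for every $o\in E$.

In (S1) the points $s,t$ may depend on the triple of sets. The first step is to remove this dependence.

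**Lemma 3.2:** Every S-system can be represented, with the same inequalities and the same box, as an S-system on a larger ground set that contains points $s_j,t_j$ $(j\in J)$ with

$$h(T)(j)=1_T(t_j)-1_T(s_j)\qquad(T\in\mathcal F,\ j\in J).\tag{3.2}$$

(Proof) Let $\bar{\mathcal F}$ consist of the members of $\mathcal F$ and their complements, and put $h(V-T)=-h(T)$. If both $T$ and $V-T$ belong to $\mathcal F$, this is consistent by (S1). Moreover, (S1) holds for $\bar{\mathcal F}$.

Fix $v_0\in V$ and $j\in J$. Call $S\in\bar{\mathcal F}$ *active* if $h(S)(j)\ne0$. Complements of active sets are active, and (S1) gives two facts.

(a) Nested active sets have the same value $h(\cdot)(j)$.

(b) If $S\subseteq S'\subseteq S''$ in $\bar{\mathcal F}$ and $S,S''$ are active, then $S'$ is active.

Take two new points $s_j,t_j$. An active set receives only $t_j$ if its value is $1$, and only $s_j$ if its value is $-1$. An inactive set $S$ is treated as follows.

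(i) If $S$ contains an active set, it receives both points.

(ii) If $S$ is contained in an active set, it receives neither.

(iii) Otherwise, it receives both points if $v_0\in S$, and neither if $v_0\notin S$.

By (b), cases (i) and (ii) exclude each other. Each new point is given to exactly one of $S$ and $V-S$.

We check that every inclusion $S\subseteq S'$ survives. If both sets are active, use (a). If exactly one is active, use (i) or (ii). Suppose both are inactive, $S$ receives both points, and $S'$ receives neither. If $S$ were in case (i), so would be $S'$. If $S'$ were in case (ii), so would be $S$. Hence both are in case (iii), which is impossible because $v_0\in S\subseteq S'$.

Do this for every $j$. Complements and inclusions are preserved, so noncrossing pairs remain noncrossing. Crossing pairs clearly remain crossing. Therefore (S2) is preserved. Equation (3.2) holds by construction and implies (S1). Q.E.D.

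For the rest of this section, let $P\subseteq R^E$ be the projection of the solution set $Q\subseteq R^J$ of an S-system satisfying (3.2). Vectors in $R^E$ are extended to $J$ by zeros when they are used as objectives. Let $H$ be the matrix with rows $h(T)$.

The dual of maximizing $\langle c,\cdot\rangle$ over $Q$ is to minimize

$$\sum_{T\in\mathcal F}y(T)g(T)+\sup_{\xi\in B}\langle c-yH,\xi\rangle\tag{3.3}$$

over $y\ge0$. When the maximum is finite, denote the set of minimizers by $Y(c)$. We call $r=c-yH$ the *residual* of the pair $(y,c)$.

Let $\bar x\in Q$ project to $x\in P$. By linear programming duality, we have $c\in N_P(x)$ and $y\in Y(c)$ if and only if $y\ge0$ and

$$\begin{aligned}
y(T)>0&\ \Rightarrow\ \langle h(T),\bar x\rangle=g(T),\\
r(j)>0&\ \Rightarrow\ \bar x(j)=u(j),\\
r(j)<0&\ \Rightarrow\ \bar x(j)=l(j).
\end{aligned}\tag{3.4}$$

For fixed $\bar x$, these pairs $(y,c)$ form a polyhedral cone.

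Enumerate $\mathcal F$ as $T_1,T_2,\dots$. Let $\preceq$ be the total order on $R^{\mathcal F}$ that compares the vectors

$$\Big(\sum_Ty(T),\ \sum_T\omega(T)y(T),\ y(T_1),\ y(T_2),\ \dots\Big)$$

lexicographically. This order is compatible with addition. Minimizing the first entry over $Y(c)$ leaves a nonempty polytope, so $Y(c)$ has a least element $y^c$. Note that $y^c$ depends only on $c$, and not on $x$ or $\bar x$.

**Lemma 3.3:** The support of $y^c$ is cross-free.

(Proof) Suppose it contains crossing sets $T,U$. Move a small amount $\varepsilon>0$ of weight from $T$ to $T'$ and from $U$ to $U'$, with $T',U'$ as in (S2). By (2.5), the value of (3.3) does not increase. The sum $\sum y(T)$ is unchanged and $\sum\omega(T)y(T)$ decreases, a contradiction. Q.E.D.

We use the tree representation of Edmonds and Giles [1]. For a cross-free family $\mathcal C$ on $V$, there are a directed tree with node set $W$ and arcs indexed by $\mathcal C$, and a map $\varphi:V\to W$, such that $T=\varphi^{-1}(W_T)$ for each $T\in\mathcal C$. Here $W_T$ is the set of nodes on the head side of the arc $T$.

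For $\lambda\in R^{\mathcal C}$, extended to $\mathcal F$ by zeros, call $p_\lambda=\sum_T\lambda(T)1_{W_T}$ its *potential*. The difference of $p_\lambda$ along the arc $T$ is $\lambda(T)$. Thus $\lambda\mapsto p_\lambda$ identifies $R^{\mathcal C}$ with the functions on $W$ modulo constants. By (3.2),

$$(\lambda H)(j)=p_\lambda(\varphi(t_j))-p_\lambda(\varphi(s_j)).\tag{3.5}$$

(Proof of Theorem 3.1) For each nonisolated vertex $(z,a)$, the vector $y^z$ is defined. Put

$$\tau(z,a)=\sum_Ty^z(T)\big(1_T(s_a)-1_T(s_o)\big).\tag{3.6}$$

It suffices to show that $\{\tau(z,a),\tau(z',b)\}=\{0,1\}$ for each edge.

Take $x$ as in (3.1) and a point $\bar x\in Q$ projecting to it. Put $c=z+z'$ and $y=y^c$. Let $r$ be the residual of $(y,c)$, and take a tree representation of the support $\mathcal C$ of $y$.

Every nonzero member of $\operatorname{cone}\{z,z'\}$ is nonzero at $o$ and at one or both of $a,b$. So $N_P(x)$ contains no vector $\pm\chi_e$. Hence no coordinate of $x$ is at a bound of $B$, and $r$ vanishes on $E$. Define

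$$J_0=\{j\in J-E\mid r(j)=0\},\qquad L=\{\lambda\in R^{\mathcal C}\mid(\lambda H)(j)=0\ \ (j\in J_0)\}.$$

Let $\rho(\lambda)$ be the restriction of $\lambda H$ to $E$. Then $y\in L$ and $\rho(y)=c$.

For $\mu\in L$ and small $\varepsilon>0$, we have $y\pm\varepsilon\mu\ge0$, and both pairs $(y\pm\varepsilon\mu,\ c\pm\varepsilon\rho(\mu))$ satisfy (3.4). Hence $\rho(\mu)\in\operatorname{span}\{z,z'\}$. If $\rho(\mu)=0$, then both $y\pm\varepsilon\mu$ belong to $Y(c)$, and the minimality of $y$ forces $\mu=0$. Thus $\rho$ maps $L$ injectively into $\operatorname{span}\{z,z'\}$.

Partition $W$ into classes by identifying $\varphi(s_j)$ with $\varphi(t_j)$ for every $j\in J_0$. By (3.5), the members of $L$ correspond to the potentials that are constant on each class. The number of classes is therefore $\dim L+1\le3$. Since $c(o)=2$ and $|c(a)|=1$, the potential $p_y$ takes at least three values. So there are exactly three classes, and $\dim L=2$. Consequently there are $\lambda,\lambda'\in L$ with

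$$\rho(\lambda)=z,\qquad\rho(\lambda')=z',\qquad\lambda+\lambda'=y.$$

Let $p,p'$ be their potentials, shifted to vanish at $\varphi(s_o)$. Label each class by its value of $(p,p')$. The classes of $\varphi(s_o)$ and $\varphi(t_o)$ have labels $(0,0)$ and $(1,1)$.

The labels at the two ends of $a$ differ by $(0,\pm1)$, so the third label is one of $(0,\pm1)$, $(1,0)$, $(1,2)$. The labels at the two ends of $b$ differ by $(\pm1,0)$, so it is also one of $(\pm1,0)$, $(0,1)$, $(2,1)$. Therefore

$$\text{the third label is }(0,1)\text{ or }(1,0).\tag{3.7}$$

In either case the three labels form a chain. Hence the differences of $p$ and of $p'$ between two nodes never have opposite signs.

Applied to the tree arcs, this gives $\lambda,\lambda'\ge0$, since $\lambda+\lambda'=y\ge0$. The residuals of $(\lambda,z)$ and $(\lambda',z')$ vanish on $E$ and have sum $r$. By (3.5), they never have opposite signs on $J-E$. So both pairs satisfy (3.4), that is, $\lambda\in Y(z)$ and $\lambda'\in Y(z')$.

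We also have $y^z+y^{z'}\in Y(c)$, because $z,z'\in N_P(x)$. Thus

$$y\preceq y^z+y^{z'}\preceq\lambda+\lambda'=y.$$

As $y^z\preceq\lambda$ and $y^{z'}\preceq\lambda'$, this forces $y^z=\lambda$ and $y^{z'}=\lambda'$. It follows that

$$\tau(z,a)=p(\varphi(s_a)),\qquad\tau(z',b)=p'(\varphi(s_b)).$$

If the third label is $(0,1)$, then $a$ joins the labels $(0,0)$ and $(0,1)$, while $b$ joins $(0,1)$ and $(1,1)$. This gives $\tau(z,a)=0$ and $\tau(z',b)=1$. If the third label is $(1,0)$, then $a$ joins $(1,0)$ and $(1,1)$, while $b$ joins $(0,0)$ and $(1,0)$. This gives $\tau(z,a)=1$ and $\tau(z',b)=0$. Q.E.D.

We also record a routine consequence of the tree representation.

**Lemma 3.4:** Let $P\in\mathcal S$, $x\in P$ and $c\in N_P(x)$. Then $c$ is a nonnegative combination of ternary vectors in $N_P(x)$, each of which vanishes wherever $c$ does.

(Proof) Assume $c\ne0$. After projecting $P$ onto the support of $c$, we may ignore the last requirement.

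Let $y=y^c$ have residual $r$, and take a tree representation of its support. Up to a constant, $p_y=\sum_i\alpha_i1_{W_i}$, where $\alpha_i>0$ and the $W_i$ are upper level sets of $p_y$. Let $\lambda_i$ have potential $1_{W_i}$ up to a constant, and let $c_i$ be the restriction of $\lambda_iH$ to $E$.

A nonzero difference of $1_{W_i}$ between two nodes is $\pm1$ and has the sign of the corresponding difference of $p_y$. Hence $\lambda_i\ge0$ and $c_i$ is ternary. Moreover, each nonzero entry of the residual of $(\lambda_i,c_i)$ has the sign of the corresponding entry of $r$. By (3.4), $c_i\in N_P(x)$. Finally,

$$c=\sum_i\alpha_ic_i+\sum_{e\in E}r(e)\chi_e,$$

and each $r(e)\chi_e$ belongs to $N_P(x)$ by (3.4). Q.E.D.

## 4. SYSTEMS IN FOUR VARIABLES

Let $E=\{0,1,2,3\}$, and let $P_1$ be the solution set of

$$\begin{aligned}
x_0-x_2-x_3&\le1,\\
x_0-x_3&\le0,\\
x_0+x_1-x_3&\le0,\\
x_0+x_1&\le0,\\
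x_0+x_1+x_2&\le1.
\end{aligned}\tag{4.1}$$

**Theorem 4.1:** $P_1$ is a hybrid independence polyhedron, and $P_1\notin\mathcal S$. In particular, $P_1$ is not a coordinate projection of any polyhedron of Schrijver's framework.

(Proof) The rows of (4.1) are

$$\begin{gathered}
w_1=(1,0,-1,-1),\quad w_2=(1,0,0,-1),\quad w_3=(1,1,0,-1),\\
w_4=(1,1,0,0),\quad w_5=(1,1,1,0).
\end{gathered}$$

They form a chain, so (2.1) holds. Only $w_1$ and $w_5$ differ by $2$ in some coordinate. Their rounded midpoints are $w_4$ and $w_2$, and (2.3) reads $2\ge0$. Thus $P_1$ is a hybrid independence polyhedron.

The rows have rank four, and their only linear dependence, up to scaling, is $w_1+w_5=w_2+w_4$. The slack vectors of the points of $P_1$ are therefore exactly the vectors $\sigma\ge0$ with

$$\sigma_1+\sigma_5=2+\sigma_2+\sigma_4.\tag{4.2}$$

Every pair $\{i,j\}\ne\{1,5\}$ is the zero set of such a vector, so $\operatorname{cone}\{w_i,w_j\}$ is a normal cone of $P_1$. Hence

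$$(w_1,1),\quad(w_3,2),\quad(w_5,3),\quad(w_2,1),\quad(w_4,3)\tag{4.3}$$

is a cycle of length five in $G(P_1,0)$. By Theorem 3.1, $P_1\notin\mathcal S$. Q.E.D.

The next example cannot be repaired by a change of variables. Define

$$q(z)=\sum_iz(i)^2+\sum_{i<j}\big(z(i)-z(j)\big)^2,\tag{4.4}$$

$$P_2=\{x\in R^4\mid\langle z,x\rangle\le21+q(z)\ \ (z\in\{0,\pm1\}^4)\}.\tag{4.5}$$

**Theorem 4.2:** $P_2$ is a four-dimensional hybrid independence polytope that is not affinely isomorphic to any member of $\mathcal S$.

(Proof) The polyhedron $P_2$ is bounded and has $0$ in its interior. By Lemma 2.1 it is a hybrid independence polyhedron.

We first find some of its normal cones. Let $z,z'$ be ternary vectors, possibly equal, with $z'-z\in\{0,1\}^4$ and $z(k)=z'(k)\ne0$ for some $k$. Put $m=(z+z')/2$.

For an integer vector $v$, each term of $q(v-m)$ is the square of an integer or of half an odd integer. Which of the two occurs does not depend on $v$. All terms take their least possible values, $0$ or $1/4$, exactly when $v\in\{z,z'\}$. So $z$ and $z'$ are the only integer minimizers of $q(v-m)$.

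Since $q(m)=5\sum_i m(i)^2-(\sum_i m(i))^2\le20$, the number $t=21+q(z-m)-q(m)$ is positive. Put $x=\nabla q(m)+t\,z(k)\chi_k$. For every ternary $v$,

$$21+q(v)-\langle v,x\rangle=\big(q(v-m)-q(z-m)\big)+t\big(1-z(k)v(k)\big).$$

This is nonnegative, and it is zero exactly for $v\in\{z,z'\}$. Thus $x\in P_2$ and $N_{P_2}(x)=\operatorname{cone}\{z,z'\}$. In particular, each of the $80$ rays spanned by a nonzero ternary vector is a normal cone of $P_2$, and $G(P_2,0)$ contains the cycle (4.3).

Now suppose $P'\in\mathcal S$ is affinely isomorphic to $P_2$. Some projection onto four coordinates is injective on the affine hull of $P'$, so we may assume $P'\subseteq R^4$. An invertible linear map $A$ then carries the normal cones of $P_2$ onto those of $P'$. By Lemma 3.4, every normal cone of $P'$ that is a ray is spanned by a ternary vector. Hence $A$ permutes the $80$ rays.

A hyperplane $\{v\mid\langle\alpha,v\rangle=0\}$ contains at most $27$ ternary vectors. Choose $i$ such that $|\alpha(i)|$ is positive and smallest. If the hyperplane contains $27$, then every ternary choice of the other three coordinates extends to one of them. This gives $\sum_{j\ne i}|\alpha(j)|\le|\alpha(i)|$. So the hyperplanes with $27$ ternary vectors are exactly

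$$v(i)=0,\qquad v(i)=v(j),\qquad v(i)=-v(j)\qquad(i\ne j),$$

and $A$ permutes them.

A coordinate axis lies in nine of these hyperplanes. A line spanned by a vector with $k\ge2$ nonzero entries lies in at most $(4-k)^2+\binom k2\le6$. Therefore $A$ permutes the coordinate axes. Since $A$ maps $(1,1,1,1)$ to a multiple of a ternary vector, $A$ is a positive multiple of a signed permutation matrix.

After permuting and negating coordinates, $P'$ thus has the same normal cones as $P_2$. Then $G(P',0)$ contains the cycle (4.3), contrary to Theorem 3.1. Q.E.D.

For the class $\mathcal S$, the number of variables cannot be lowered. The proof uses (S2), and not Schrijver's stronger requirement $T'\subsetneq T$.

**Theorem 4.3:** Every ternary semimodular polyhedron in at most three variables belongs to $\mathcal S$.

(Proof) By adding variables with zero coefficients, we may assume $E=\{1,2,3\}$. Let $V=\{s_e,t_e\mid e\in E\}$. For a ternary vector $z$, let $T(z)$ consist of the points $t_e$ with $z(e)=1$ and the points $s_e$ with $z(e)=-1$, with one exception: if $z$ is a permutation of $(1,0,-1)$, then $T(z)$ also contains both $s_e$ and $t_e$ for its zero coordinate $e$.

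Put $\mathcal F=\{T(z)\mid z\in\mathcal D\}$, $h(T(z))=z$, $g(T(z))=f(z)$ and $B=R^E$. Then (3.2) holds, and hence so does (S1).

Put $\omega(T(z))=q(z)$, with $q$ given by (4.4). By the proof of Lemma 2.1, no term of $q$ increases under the replacements in (2.1) and (2.3). If $z(i)>z'(i)$ and $z(j)<z'(j)$, the term for $\{i,j\}$ strictly decreases in (2.1). If $z(e)-z'(e)=2$, the term for $e$ strictly decreases in (2.3). So the sets required by (S2) exist whenever $z,z'$ are incomparable or (§) applies to them.

It remains to show that $T(z)$ and $T(z')$ do not cross when $z\ge z'$, $z\ne z'$ and (§) does not apply. If either vector has at most one nonzero entry, its set has at most one point. If $z\ge0\ge z'$, the two sets are disjoint.

In the remaining case, $z-z'\in\{0,1\}^3$ and each vector has at most one zero. Wherever they differ, one of them is zero. If they differ in one coordinate, their sets differ in one point. Otherwise, up to a permutation, $z=(\delta,1,0)$ and $z'=(\delta,0,-1)$ with $\delta=\pm1$. Then

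$$\begin{aligned}
\delta=1:&\quad T(z)=\{t_1,t_2\}\subseteq\{t_1,s_2,t_2,s_3\}=T(z'),\\
\delta=-1:&\quad T(z')=\{s_1,s_3\}\subseteq\{s_1,t_2,s_3,t_3\}=T(z).
\end{aligned}$$

Q.E.D.

## 5. INTERSECTIONS

Let $\kappa(P)$ be the least number of members of $\mathcal S$, all in the same space $R^E$ as $P$, whose intersection is $P$.

**Theorem 5.1:** Let $|E|=n\ge1$.

(1) For every submodular function $f$ on a sublattice of $\{0,\pm1\}^E$, the polyhedron $\hat P(f)$ is an intersection of at most $2^n$ Edmonds–Giles polyhedra.

(2) There is an integer-valued function $f$ on $\{0,\pm1\}^E$ such that $\hat P(f)$ is a hybrid independence polytope and

$$\kappa(\hat P(f))\ge(3/2)^{\lfloor(n-1)/4\rfloor}.\tag{5.1}$$

For part (2) we need an obstruction that is visible in a single normal cone. For $v\in R^4$, with $\alpha^+=\max\{\alpha,0\}$, define

$$\psi(v)=|v(1)-v(4)-1|+(v(3)-v(4))^++(v(4)-v(2))^++(v(2)-v(3)-1)^+.\tag{5.2}$$

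This function is convex and nonnegative. Its ternary zeros are

$$\begin{gathered}
v_1=(0,-1,-1,-1),\quad v_2=(0,0,-1,-1),\quad v_3=(1,0,-1,0),\\
v_4=(1,0,0,0),\quad v_5=(1,1,0,0).
\end{gathered}$$

Put $\bar v_i=(1,v_i)$, with coordinates indexed by $0,\dots,4$, and let $K=\operatorname{cone}\{\bar v_1,\dots,\bar v_5\}$. Deleting the last coordinate of $\bar v_i$ gives $w_i$. The only linear dependence among the $\bar v_i$, up to scaling, is

$$\bar v_1+\bar v_5=\bar v_2+\bar v_4.\tag{5.3}$$

Thus the $v_i$ are the vertices of a pyramid over a parallelogram, with apex $v_3$.

**Lemma 5.2:** Let $P\in\mathcal S$ satisfy $0\in P\subseteq R^5$ and $N_P(0)\subseteq K$. Then $N_P(0)$ contains at most two of $\bar v_1,\bar v_3,\bar v_5$.

(Proof) Suppose it contains all three. A nonzero ternary vector in $K$ has the form $(1,v)$, with $v$ in the convex hull of the $v_i$. By convexity $\psi(v)=0$, so this vector is one of the $\bar v_i$.

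The vector $c=\bar v_1+\bar v_5$ belongs to $N_P(0)$ and has $c(2)=0$. By Lemma 3.4, it is a nonnegative combination of those among $\bar v_2,\bar v_3,\bar v_4$ that belong to $N_P(0)$. These three vectors are linearly independent, so (5.3) gives $\bar v_2,\bar v_4\in N_P(0)$. Hence $N_P(0)=K$.

Near $0$, the polyhedron $P$ therefore coincides with the cone $\{x\mid\langle\bar v_i,x\rangle\le0\ (i=1,\dots,5)\}$. The slack vectors of this cone are the vectors $\sigma\ge0$ with $\sigma_1+\sigma_5=\sigma_2+\sigma_4$. So $\operatorname{cone}\{\bar v_i,\bar v_j\}$ is a normal cone of $P$ for every pair $\{i,j\}$ other than $\{1,5\}$ and $\{2,4\}$. Then

$$(\bar v_2,1),\quad(\bar v_3,4),\quad(\bar v_1,1),\quad(\bar v_3,2),\quad(\bar v_5,3)$$

is a cycle of length five in $G(P,0)$, contrary to Theorem 3.1. Q.E.D.

(Proof of Theorem 5.1) (1) For $X\subseteq E$, let $\mathcal D_X$ be the sublattice of those $z\in\mathcal D$ that are nonpositive on $X$ and nonnegative on $E-X$. These $2^n$ sublattices cover $\mathcal D$.

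On $V=E\cup\{s,s'\}$, take an arc $(s,e)$ for each $e\in X$ and an arc $(s',e)$ for each $e\in E-X$. For $z\in\mathcal D_X$ put

$$T(z)=\{s\}\cup\{e\in X\mid z(e)=0\}\cup\{e\in E-X\mid z(e)=1\}.$$

Then $h(T(z))=z$, and $T$ carries $\vee,\wedge$ to $\cup,\cap$. So the inequalities indexed by $\mathcal D_X$ define an Edmonds–Giles polyhedron.

(2) Put $m=\lfloor(n-1)/4\rfloor$. Partition $E$ into a singleton $\{0\}$, four-element blocks $E_1,\dots,E_m$, and a remainder $E'$. Write $z^i$ for the restriction of $z$ to $E_i$, and define

$$f(z)=1-z(0)+\sum_{i=1}^m\psi(z^i)+\sum_{e\in E'}|z(e)|\qquad(z\in\{0,\pm1\}^E).\tag{5.4}$$

By Lemma 2.1, $P=\hat P(f)$ is a hybrid independence polyhedron. It is bounded because its rows include all $\pm\chi_e$.

Since $f\ge0$, we have $0\in P$ and $N_P(0)=\operatorname{cone}Z$, where

$$Z=\{z\mid f(z)=0\}=\{1\}\times\{v_1,\dots,v_5\}^m\times\{0\}^{E'}.$$

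The members of $Z$ are the vertices of a product of pyramids lying in the hyperplane $z(0)=1$. Each of them therefore spans an extreme ray of $N_P(0)$.

Suppose $P=P^{(1)}\cap\dots\cap P^{(k)}$ with every $P^{(j)}\in\mathcal S$. Combining linear descriptions of the $P^{(j)}$ gives

$$N_P(0)=N_{P^{(1)}}(0)+\dots+N_{P^{(k)}}(0).$$

Each summand is contained in $N_P(0)$. By extremality, each member of $Z$ lies in some summand.

Let $Z^*$ consist of the $3^m$ members of $Z$ all of whose blocks belong to $\{v_1,v_3,v_5\}$. Fix $j$ and a block $E_i$. Let $P'\subseteq R^{\{0\}\cup E_i}$ be the section of $P^{(j)}$ obtained by fixing all other coordinates at $0$. Then $P'\in\mathcal S$.

The rows tight at $0$ for $P'$ are the restrictions of those for $P^{(j)}$. So $N_{P'}(0)$ consists of the restrictions of the vectors of $N_{P^{(j)}}(0)$ to $\{0\}\cup E_i$. In particular, $N_{P'}(0)\subseteq K$. By Lemma 5.2, the block $z^i$ takes at most two values as $z$ ranges over $Z^*\cap N_{P^{(j)}}(0)$.

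This holds for every $i$, so $|Z^*\cap N_{P^{(j)}}(0)|\le2^m$. Hence $k\,2^m\ge3^m$, which is (5.1). Q.E.D.

## 6. RELATION TO EARLIER WORK

**(a) Models within Schrijver's Framework**

The theorem of [10] includes results of Johnson, Edmonds and Giles, Frank, Hoffman and Schwartz, Gröflin and Hoffman, and Lawler and Martel. Theorems 4.1, 4.2 and 5.1(2) therefore separate hybrid independence polyhedra from all the models covered there at once.

The closest earlier results are reductions between models. Schrijver [9] studies their interrelations. Fujishige and Peis [5], extending a result of Schrijver, reduce lattice polyhedra of modular characteristic to Edmonds–Giles polyhedra. Fujishige [3] obtains Edmonds–Giles polyhedra as projections of ternary semimodular polyhedra. Theorem 5.1 shows that this last reduction cannot be reversed, even by intersecting subexponentially many projections. We know of no earlier separation of ternary semimodular polyhedra from Schrijver's framework.

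**(b) Uncrossing and Network Matrices**

The extremal choice of a dual solution in Lemma 3.3 and the use of tree potentials in Lemma 3.4 are the standard methods of [1] and [10]. Consistent choices of sides, as in Lemma 3.2, are familiar from Sageev's construction of cube complexes [8]. The new step in Theorem 3.1 is to compare the trees that arise at different faces.

The obstruction in (4.1) cannot be seen at any one vertex. By (4.2), $P_1$ has two vertices, with tight rows $w_1,\dots,w_4$ and $w_2,\dots,w_5$. In both matrices, the nonzero entries of each column are equal and consecutive. Each of these two subsystems is thus an Edmonds–Giles system on a chain of sets, and $\kappa(P_1)=2$.

**(c) Submodular Relaxations**

A zero coefficient in a cut can arise in two ways: the set contains both ends of the arc, or neither. The coloring $\tau$ extends this distinction to projections.

The same two encodings occur in Kolmogorov's comparison of bisubmodular and submodular relaxations [6]. He gives a function of four variables that has a tight bisubmodular relaxation but no tight submodular one. That result concerns relaxations of functions, and does not address Schrijver's framework. For the general theory of functions satisfying (2.3), see Murota [7].

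**Remarks:** Some restriction on the maps in Theorem 4.2 is necessary. Every polytope is a linear image of a standard simplex, which is an Edmonds–Giles polyhedron. In Theorem 5.1 the projections are taken before the intersection, and no change of variables is allowed. We have not determined the exact base of the exponential; our bounds are $(3/2)^{1/4}$ and $2$.

## REFERENCES

[1] J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, Annals of Discrete Mathematics 1 (1977) 185–204.

[2] P. Favati and F. Tardella, Convexity in nonlinear integer programming, Ricerca Operativa 53 (1990) 3–44.

[3] S. Fujishige, A system of linear inequalities with a submodular function on $\{0,\pm1\}$-vectors, No. 197 (83-20), Institute of Socio-Economic Planning, University of Tsukuba, November 1983; journal version in Linear Algebra and its Applications 63 (1984) 253–266. Our citations refer to the 1983 report.

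[4] S. Fujishige and K. Murota, Notes on L-/M-convex functions and the separation theorems, Mathematical Programming 88 (2000) 129–146.

[5] S. Fujishige and B. Peis, Lattice polyhedra and submodular flows, Japan Journal of Industrial and Applied Mathematics 29 (2012) 441–451.

[6] V. Kolmogorov, Generalized roof duality and bisubmodular functions, arXiv:1005.2305.

[7] K. Murota, Discrete Convex Analysis, SIAM, Philadelphia, 2003.

[8] M. Sageev, Ends of group pairs and non-positively curved cube complexes, Proceedings of the London Mathematical Society (3) 71 (1995) 585–617.

[9] A. Schrijver, Total dual integrality from directed graphs, crossing families, and sub- and supermodular functions, in "Progress in Combinatorial Optimization" (W. R. Pulleyblank, ed.), Academic Press, Toronto, 1984, pp. 315–361.

[10] A. Schrijver, Proving total dual integrality with cross-free families — a general framework, Mathematical Programming 29 (1984) 15–27.

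[11] N. Tomizawa, Theory of hyperspace (IX): on hybrid independence system, Papers of the Technical Group on Circuits and Systems, Institute of Electronics and Communication Engineers of Japan, CAS 81-63 (1981) (in Japanese; cited as in [3]).
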